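\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Rp}{R_{\mathrm{pers}}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\eps}{\varepsilon}

\title{Staggered checkpointing for synchronized mini-batches:\\
how far one can go beyond the binomial bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal checkpointing algorithms for chains give the same schedule to every
sample of a mini-batch. This paper determines what that restriction costs when
the first forward pass and the backward pass must be run on the whole batch, as
with batch normalization. We let groups of samples store and recompute
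different activations, with time and memory proportional to group size.
Consider long chains made of a fixed number of homogeneous sections, and allow
a fixed number $r\ge2$ of evaluations per stage. Staggering the checkpoints of
enough groups asymptotically multiplies the depth that fits in a given memory
by $K_r=(r/(r-1))^{r-1}$, and we prove that no schedule in this model does
better. The factor is $2$ for one recomputation and increases to $e$. For these
chains we also obtain the exact limiting trade-off between time and memory,
for depth $L$ and memory of order $L^{1/r}$. Splitting the batch removes up to
one third of the optimal recomputation time, and never more.

On arbitrary heterogeneous chains the gain at equal memory is unbounded.
However, the dynamic program of Beaumont et al.\ is within a factor
$O(1/\eps)$ in time of every split schedule, once it receives $1+O(\eps)$ times
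the memory and room for $O(1/\eps)$ more tensors of the largest size.
\end{abstract}

\section{Introduction}

Back-propagation consumes the activations of a network in the reverse of the
order in which they are produced. When they do not all fit in memory, some are
kept as checkpoints and the others are recomputed. For a chain of identical
stages, the best choice is the binomial schedule of Automatic Differentiation
(AD)~\cite{griewank,revolve}: with room for $M$ activations and $r$ evaluations
per stage, it reaches a depth of about $M^r/r!$ when $M$ is large. Beaumont,
Eyraud-Dubois, Herrmann, Joly and Shilova~\cite{rotor} treat chains whose
stages differ in time and size, and in which a stage may save either an
activation or its full tape. Their dynamic program finds the best memory
persistent schedule.

In this model an activation is a single tensor for the entire mini-batch, and
it is either present or absent. There is a reason to keep the batch together.
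The networks evaluated in~\cite{rotor} use batch normalization~\cite{bn}, so
processing their samples one after the other would change the gradient. This
reason applies to the first forward pass and to the backward pass. It does not
apply to recomputation: once the batch statistics are known, each sample can be
recomputed alone. Different samples can therefore have different checkpoints,
placed so that their memory peaks do not coincide.

Our main contribution is to measure this freedom exactly.
Section~\ref{sec.model} adds it to the model of~\cite{rotor}.
Section~\ref{sec.opt} considers long chains made of a fixed number of
homogeneous sections, which is the shape of a deep ResNet. For every fixed
$r\ge2$, we construct schedules whose depth asymptotically exceeds that of all
whole-batch schedules, persistent or not, by any factor smaller than
\[
K_r=\Bigl(\frac r{r-1}\Bigr)^{r-1},\qquad
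K_2=2,\quad K_3=\frac94,\quad K_4=\frac{64}{27},\quad K_r\nearrow e .
\]
The number of groups of samples does not grow with the depth. We prove a
matching lower bound for any number of groups, and we derive the limiting
time--memory trade-off both with and without splitting.

A second contribution, in Section~\ref{sec.het}, concerns chains with arbitrary
times and sizes. Splitting can then give an unbounded speedup. We show that a
margin of memory, which is small when single tensors are small relative to the
budget, always brings the algorithm of~\cite{rotor} back within a constant
factor.

All our schedules compute the same gradient as ordinary back-propagation, in
exact arithmetic. The results are statements about a cost model in which time
is proportional to the number of samples processed. We report no experiments.

\section{Related Work}

Binomial checkpointing is due to Griewank~\cite{griewank}, and is implemented,
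with a proof of optimality, in Revolve~\cite{revolve}. Checkpointing was brought
to neural networks in~\cite{chen,gruslys}. The closest work to ours
is~\cite{rotor}, whose model we use. Its journal version~\cite{toms} proves
NP-hardness and studies a weaker form of persistence. Other extensions handle
chains that meet only at the loss~\cite{join} and more general
graphs~\cite{checkmate,rockmate}. In these works a tensor is stored or dropped
for all samples at once. Our whole-batch lower bound holds for any such method
that uses the stages of the chain as its operations.

Batches have been divided to save memory in other ways. Micro-batching
processes the parts separately, which changes the behavior of batch
normalization~\cite{sohoni}. Fournier and Oyallon~\cite{cdp} offset the passes
of micro-batches in time, and so nearly halve the total activation memory. This
gives up the synchronization that we require, and delays the gradients.
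\textsc{Memo}~\cite{memo} offloads a fraction of the tokens of a tensor and
recomputes the rest. Ahmed and Oyallon~\cite{keap} recompute only part of a
layer and obtain approximate gradients. Reusing stored batch statistics during
recomputation is standard~\cite{abn}.

We borrow three ideas. Offsetting sawtooth profiles to lower their joint peak
is known in inventory theory as staggering~\cite{anily,gqs}. Here the profiles
are nested, and each tooth leaves a checkpoint in the same memory. Our lower
bound combines weights with the inequality of arithmetic and geometric means,
in the manner of P\'olya's proof of Carleman's inequality~\cite{hlp}. The
threshold used in Section~\ref{sec.het} is a form of filtering of a fractional
solution~\cite{linvitter}. We know of no earlier analysis of checkpointing for
synchronized samples with separate schedules.

\section{Modeling and Problem Formulation}
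\label{sec.model}

\subsection{Model for Whole-Batch Schedules}

We recall the model of~\cite{rotor}, numbering the loss as the last of $L$
stages. Stage $\ell$ has an activation $a^\ell$ of size $\omega_\ell>0$ and a
tape $\bar a^\ell$ of size $\bar\omega_\ell\ge\omega_\ell$, which contains
$a^\ell$. We call both of them \emph{items of index $\ell$}. Initially the only
item in memory is the input $a^0$.

An evaluation of $F^\ell$ takes time $u_\ell\ge0$. It reads an item of index
$\ell-1$ and produces either $a^\ell$ or $\bar a^\ell$. The backward operation
$B^\ell$ reads $\bar a^\ell$ and an item of index $\ell-1$, and replaces the
gradient $\delta^\ell$ by $\delta^{\ell-1}$. The operations $B^L,\dots,B^1$ are
run once each, in this order. Items may be deleted at any time.

The memory in use consists of the items and gradients present and the overhead
of the current operation. It must never exceed $M$. We write $W$ for the
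largest size of an item, a gradient or an overhead, and $U=\sum_\ell u_\ell$.

The \emph{persistent} schedules process stages $s,\dots,t$, from a stored item
of index $s-1$, by recursive use of two rules:
\begin{itemize}
\item[(P1)] compute $\bar a^s$, process $s+1,\dots,t$ (if $s<t$), and run $B^s$;
\item[(P2)] advance to some $a^j$ with $s\le j<t$ and store it, process
$j+1,\dots,t$, release $a^j$, and process $s,\dots,j$.
\end{itemize}
The dynamic program of~\cite[Theorem~1]{rotor} optimizes over these schedules.

\subsection{Model for Split Schedules}

In a \emph{$g$-split schedule}, the batch is divided into $g$ equal groups.
Each group has its own slice of every item, with $1/g$ of the size, and decides
separately which slices to keep. The first evaluation of each $F^\ell$, and
each $B^\ell$, are run for all groups together. Any later evaluation of
$F^\ell$ is run for one group and takes time $u_\ell/g$. All groups share the
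memory $M$. Whole-batch schedules are the case $g=1$.

With batch normalization, the joint first evaluation produces the means and
variances. They amount to two numbers per channel, and we count them with the
parameters, outside $M$. Later evaluations treat them as constants, and so
reproduce the slices of the original tensors. Each $B^\ell$ receives the tape
of the whole batch and is unchanged. (If samples do not interact at all, they
can be processed in turn, and our lower bounds do not describe that situation.)

Every schedule pays for one forward pass and one backward pass. We call the
rest of its duration the \emph{recomputation time}. Let $R_g(M)$ be its minimum
over $g$-split schedules, and $\Rp(M)$ its minimum over persistent whole-batch
schedules. With $R_*(M)=\inf_gR_g(M)$, we have
\[
R_*(M)\le R_1(M)\le\Rp(M).
\]
When discussing one group, we give its slices the sizes of the full items. The
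memory occupied by items is then the \emph{mean} over the groups.

\section{Optimal Staggered Checkpointing}
\label{sec.opt}

\subsection{The Trade-off between Time and Memory}

We begin with an informal calculation, for unit sizes and two evaluations per
stage. A whole-batch schedule with $y$ free units of memory can tape a segment
of $y$ stages, and spends one unit on the checkpoint that ends the segment. It
covers about $\int_0^My\,dy=M^2/2$ stages. But the tapes of a segment are
released one by one, so on average only half of them are present. If the
segments of the groups are evenly offset, their length can be $2y$, and about
$M^2$ stages are covered.

For the general statement, fix $q$ and let $L\to\infty$ with $W$ bounded. The
chain consists of $q$ consecutive \emph{sections}. Section $i$ has
$n_i=\alpha_iL+o(L)$ stages, all with forward time $U_i>0$, activation size
$w_i$ and tape size $\bar w_i$. The numbers $\alpha_i,U_i,w_i,\bar w_i$ are
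fixed. We allow $\alpha_i=0$, which accounts for isolated stages such as the
loss. Given $r$, put
\[
v_i=\bar w_i\,w_i^{\,r-1},\qquad V=\sum_i\alpha_iv_i .
\]

\begin{theorem}\label{th:main}
Fix an integer $r\ge2$ and a family of chains as above.
\begin{enumerate}
\item[(a)] The memory needed to evaluate each stage at most $r$ times per
sample is $(1+o(1))(r!\,VL)^{1/r}$ for whole-batch schedules, persistent or
not. Its infimum over split schedules is $(1+o(1))(r!\,VL/K_r)^{1/r}$.
\item[(b)] Let $M=\mu L^{1/r}$ with $\mu>0$ fixed, and let
$C(p)=\sum_i\alpha_iU_i(r-p_i)$ for $p\in[0,1]^q$. Then
\begin{align}
\lim\frac{\Rp(M)}L=\lim\frac{R_1(M)}L
 &=\min\Bigl\{C(p):\ \sum_i\alpha_iv_i\,p_i\le\frac{\mu^r}{r!}\Bigr\},
 \label{eq:whole}\\
\lim\frac{R_*(M)}L
 &=\min\Bigl\{C(p):\ \sum_i\alpha_iv_i\,p_i^{\,r}\le K_r\frac{\mu^r}{r!}\Bigr\}.
 \label{eq:split}
\end{align}
\end{enumerate}
In both parts, for each $\eps>0$, a number of groups independent of $L$ comes
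within a factor $1+\eps$ of the split optimum for all large $L$.
\end{theorem}

Here $p_i$ is the fraction of section $i$ that is evaluated $r$ times rather
than $r+1$ times. Splitting changes the constraint in two ways. The factor
$K_r$ comes from staggering. The power $p_i^{\,r}$ appears because it is
cheaper to save an evaluation on a fraction of the samples than on the same
fraction of the stages. In part~(a), the memory saved is about $29\%$, $24\%$
and $19\%$ for $r=2,3,4$.

\begin{corollary}\label{cor:ratio}
In the setting of Theorem~\ref{th:main}(b), $\lim\Rp(M)/R_*(M)\le3/2$. Equality
holds for $q=1$, $r=2$ and $\mu^2=v_1$.
\end{corollary}

\begin{proof}
If $p$ is feasible in~\eqref{eq:split}, then $(p_i^{\,r}/K_r)_i$ is feasible
in~\eqref{eq:whole}. The ratio $(r-p_i^{\,r}/K_r)/(r-p_i)$ equals $1+p_i/2$ for
$r=2$, and is at most $r/(r-1)\le3/2$ for $r\ge3$. In the stated case, the
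optimal $p_1$ is $1/2$ in~\eqref{eq:whole} and $1$ in~\eqref{eq:split}.
\end{proof}

The rest of this section proves Theorem~\ref{th:main}.

\subsection{Construction of Staggered Schedules}

A \emph{plan} processes an interval of stages from its stored input. A
\emph{$1$-plan} computes all the tapes and then runs the backward operations. A
\emph{composite plan} cuts the interval into segments. It advances to the start
of the last segment, storing the input of each segment on the way, and then
runs a plan on each segment, from last to first. It is a \emph{$k$-plan} if all
its segments carry $(k-1)$-plans. A stage in a segment with a $(k-1)$-plan is
evaluated at most $k$ times. Plans follow rules (P1) and (P2).

The \emph{profile} of a plan at $t$ is the size of the items it holds when
$B^t$ starts, apart from its input. For a $1$-plan, these are the tapes up to
$t$. For a composite plan, there is one checkpoint for each segment to the left
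of $t$, to which we add the profile at $t$ of the plan of the segment
containing $t$.

Any $g$ plans for $[1,L]$ form a $g$-split schedule, since each begins by
evaluating $F^1,\dots,F^L$ once, in order. While preparing $B^t$, a plan holds
only $a^0$, items counted in its profile at $t$, and the input and output of
the current evaluation. Adding gradients and overheads, we get
\begin{equation}\label{eq:peak}
\text{peak memory}\ \le\ \max_t\,(\text{mean profile at }t)+5W .
\end{equation}

We first work with identical stages, of activation size $1$ and tape size
$\kappa\ge1$. Restricting a plan to a subinterval, by intersecting all segments
with it, then does not increase the profile. Call a continuous function $f$ on
$[0,1]$ \emph{$k$-attainable} if for every $\eps>0$ there is a $g$ such that,
for all large $n$, some $g$ $k$-plans for $[1,n]$ have mean profile at most
$(f(t/n)+\eps)\,n^{1/k}$ at every $t$. If $g=1$ always suffices, we say that
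$f$ is attainable \emph{by single plans}.

\begin{lemma}\label{lem:stagger}
Let $f$ be $k$-attainable and $A=\int_0^1f$. Let $G\in C^1[0,1]$ satisfy
$G(0)=0$ and $G'>0$. Then $G+A\,(G')^{-1/k}$ is $(k+1)$-attainable, by plans
with at most $G(1)\,n^{1/(k+1)}+2$ segments. The same holds for attainability
by single plans, with $A=\max f$.
\end{lemma}

\begin{proof}
Extend $G$ to a $C^1$ function on $\mathbb R$ that is affine on each side of
$[0,1]$, and put $N=n^{1/(k+1)}$. Fix $\eps$, the corresponding $g$ for $f$,
and an integer $h$. For each offset $\xi\in\{0,1/h,\dots,(h-1)/h\}$, partition
the integers $t$ into intervals according to the integer part of $NG(t/n)+\xi$.
Let $\phi_\xi(t)$ be the fractional part.

The derivative $G'$ is uniformly continuous and lies between two positive
constants. The intervals therefore have length $o(n)$, and $G'(\cdot/n)$ varies
by a factor $1+o(1)$ on each. So, uniformly in $t$ and $\xi$, the interval
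containing $t$ has length $(1+o(1))N^k/G'(t/n)$, and the rank of $t$ in it,
divided by this length, is $\phi_\xi(t)+o(1)$.

For $1\le j\le g$, let plan $(\xi,j)$ take these intervals as segments, give
each the $j$-th $k$-plan for its length, and restrict the result to $[1,n]$. At
most $NG(t/n)+1$ segments lie to the left of $t$, which also gives the bound on
the number of segments. The mean profile of the $gh$ plans at $t$ is at most
\[
NG(t/n)+1+N\,G'(t/n)^{-1/k}
\Bigl(\frac1h\sum_\xi f(\phi_\xi(t))+\eps+o(1)\Bigr).
\]
Each interval $[i/h,(i+1)/h)$ of $[0,1)$ contains exactly one of the numbers
$\phi_\xi(t)$. For $h$ large, the mean of $f$ is thus at most $A+\eps$ for all
$t$. For single plans, take $g=h=1$ and bound $f$ by its maximum.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $r\ge2$, $c>0$ and $0<\eta<1$. If $c^r\eta>\kappa\,r!/K_r$, then the
constant $c$ is $r$-attainable, by plans with at most
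$c\,(1-(1-\eta)^{1/r})\,n^{1/r}+2$ segments. If $c^r\eta>\kappa\,r!$, single
plans suffice.
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:stagger}, take $G=c(1-z)$ with $z(y)=(1-\eta y)^{1/(k+1)}$.
Then $G'=c\eta z^{-k}/(k+1)$, and the function obtained is
\begin{equation}\label{eq:f}
c\,(1-z)+A\Bigl(\frac{k+1}{c\eta}\Bigr)^{1/k}z .
\end{equation}
It is at most $c$ everywhere as soon as
\begin{equation}\label{eq:cond}
(k+1)A^k\le c^{k+1}\eta .
\end{equation}

Put $c_k=(\kappa\,k!)^{1/k}$ and $A_k=\frac k{k+1}c_k$. We claim that every
$A>A_k$ is the integral of a $k$-attainable function. Adding a positive
constant preserves attainability, so it is enough to approach $A_k$. For $k=1$,
the function $\kappa y$ has integral $A_1$. For the induction, take
$c=c_{k+1}$ in~\eqref{eq:f}, and let $\eta\to1$ and $A\to A_k$. Since
$(k+1)c_k^k=c_{k+1}^{k+1}$, the factor $A((k+1)/(c\eta))^{1/k}$ tends to
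$\frac k{k+1}c_{k+1}$. Also $\int_0^1z\to\frac{k+1}{k+2}$. The integral
of~\eqref{eq:f} therefore tends to $c_{k+1}(1-\frac1{k+2})=A_{k+1}$, which
proves the claim.

Now $rA_{r-1}^{r-1}=\kappa\,r!/K_r$. Under the first hypothesis,
\eqref{eq:cond} thus holds with $k=r-1$ and some $A>A_{r-1}$.

For single plans, every constant $A>c_k$ is $k$-attainable. This is clear for
$k=1$, and passes from $k$ to $k+1$ by~\eqref{eq:cond} with $\eta$ close to
$1$. Since $rc_{r-1}^{r-1}=\kappa\,r!$, one more use of~\eqref{eq:cond} gives
the last assertion.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $p\in[0,1]^q$ be rational, with
$\sum_i\alpha_iv_ip_i^{\,r}<K_r\mu^r/r!$. There is a $g$ such that, for all
large $L$, some $g$-split schedule with memory $\mu L^{1/r}$ has the following
property. In section $i$, a fraction $p_i$ of the groups evaluate each stage at
most $r$ times, and the others at most $r+1$ times. If $p\in\{0,1\}^q$ and
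$\sum_i\alpha_iv_ip_i<\mu^r/r!$, a persistent whole-batch schedule suffices.
\end{proposition}

\begin{proof}
Choose $\mu>\mu_0>\dots>\mu_q>0$ with
$\mu_{i-1}^r-\mu_i^r>r!\,\alpha_iv_ip_i^{\,r}/K_r$. When $\alpha_ip_i>0$,
Lemma~\ref{lem:flat} applies to section $i$, in units of $w_i$, with
\[
\kappa=\frac{\bar w_i}{w_i},\qquad
c=\frac{\mu_{i-1}}{p_iw_i\alpha_i^{1/r}},\qquad
\eta=1-\Bigl(\frac{\mu_i}{\mu_{i-1}}\Bigr)^r .
\]
Distribute its plans evenly over a fraction $p_i$ of the groups. One value of
$g$ makes this possible in all sections. Averaged over all groups, these plans
have profile at most $(\mu_{i-1}+\eps)L^{1/r}$, where we take $\eps<\mu-\mu_0$.
The checkpoints that end their segments have mean total size at most
$(\mu_{i-1}-\mu_i+o(1))L^{1/r}$.

Repeated cutting into $\lceil n^{1/k}\rceil$ nearly equal parts gives a
$k$-plan whose profile and number of segments are $O(n^{1/k})$. Use it with
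$k=r$ for all groups when $\alpha_i=0$, and with $k=r+1$ in all remaining
cases. These plans contribute $o(L^{1/r})$.

For each group, concatenate the lists of segments of its $q$ plans into one
composite plan. In section $i$ the mean profile is at most
\[
\Bigl(\sum_{j<i}(\mu_{j-1}-\mu_j)+\mu_{i-1}+\eps+o(1)\Bigr)L^{1/r}
=(\mu_0+\eps+o(1))L^{1/r},
\]
and~\eqref{eq:peak} concludes. For the last assertion, use single plans and
replace $K_r$ by $1$.
\end{proof}

Few groups already give a large part of the gain. For $r=2$, the proof of
Lemma~\ref{lem:stagger} starts from $f(y)=\kappa y$ and uses exactly $h$ plans.
The mean of $f$ over the offsets is at most $\kappa(h+1)/(2h)$, and this value
can replace $A$ in~\eqref{eq:cond}. On a homogeneous chain, $h$ groups thus
multiply the depth by $2h/(h+1)-o(1)$. This is $4/3$ for two groups and $8/5$
for four.

\subsection{Lower Bound for All Schedules}

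We now assume nothing about the structure of the schedule. Fix one group. The
\emph{lineage} of $B^t$ is the sequence of evaluations of $F^1,\dots,F^t$, each
reading the output of the previous one, that produced the tape $\bar a^t$ read
by $B^t$. For $\ell\le t$, we say that $t$ \emph{renews} $\ell$ if the
evaluation of $F^\ell$ in this lineage is not in the lineage of any $B^{t'}$
with $t'>t$.

\begin{lemma}\label{lem:lineage}
\begin{enumerate}
\item[(i)] The index $L$ renews every stage. The number of indices that renew
$\ell$ is at most the number of evaluations of $F^\ell$. If $t$ renews $\ell$,
it renews every stage of $[\ell,t]$.
\item[(ii)] Let $\ell\le b\le\tau$, and suppose that no $t\in[b,\tau)$ renews
$\ell$. When $B^\tau$ starts, the group holds an item with index in $[\ell,b]$.
If $b=\ell$, it holds the tape $\bar a^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definition, because two lineages that share an
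evaluation share all the earlier ones. For (ii), consider the evaluation of
$F^\ell$ in the lineage of $B^b$. The largest $t$ whose lineage contains it
renews $\ell$ and is at least $b$. So $t\ge\tau$, and this evaluation precedes
$B^\tau$. Take the last evaluation in the lineage of $B^b$ that precedes
$B^\tau$. Its index is in $[\ell,b]$. Its output has still to be read, by the
next evaluation or by $B^b$, and is therefore in memory. If $b=\ell$, that
output is the tape.
\end{proof}

Let $m(t)$ be the size of the items that the group holds when $B^t$ starts, and
$m_J(t)$ the part due to indices in an interval $J$. Call a stage $\ell\in J$
\emph{$k$-light in $J$} if at most $k-1$ indices $t<\max J$ renew it. It is then
$k$-light in every subinterval that contains it. A stage evaluated at most $r$
times is $r$-light in $[1,L]$.

\begin{lemma}\label{lem:cut}
Let $k\ge2$, and let $D$ be a set of stages that are $k$-light in $J$. Then $D$
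is covered by disjoint intervals $I_j=[\ell_j,b_j]\subseteq J$, numbered from
left to right and with $\ell_j\in D$, such that:
\begin{enumerate}
\item[(i)] for $b_j\le\tau\le\max J$, an item with index in $I_j$ is held when
$B^\tau$ starts;
\item[(ii)] the stages of $D\cap[\ell_j,b_j-1]$ are $(k-1)$-light in
$[\ell_j,b_j-1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_j$ be the first stage of $D$ not yet covered. Let $b_j-1$ be the
largest $t<\max J$ that renews $\ell_j$, and put $b_j=\ell_j$ if there is none.
Lemma~\ref{lem:lineage}(ii) gives (i). The index $b_j-1$ renews every stage of
$[\ell_j,b_j-1]$, which gives (ii).
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that the stages of $J$ have activation size $1$ and tape size
$\kappa\ge1$. Let $1\le k\le r$, and let $D$ be a set of stages that are
$k$-light in $J$. For all $x\ge0$,
\[
1+\#\{t\in D: m_J(t)\le x\}\ \le\ Q_k(x):=\frac{(x+\kappa r+k)^k}{\kappa\,k!}.
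\]
\end{lemma}

\begin{proof}
If $k=1$, Lemma~\ref{lem:lineage}(ii) shows that at the $j$-th stage of $D$,
the tapes of the first $j$ stages of $D$ are all held. The count is thus at most
$x/\kappa$.

If $k\ge2$, apply Lemma~\ref{lem:cut}. For $t\in I_j$ we have
$m_J(t)\ge j-1+m_{I_j}(t)$, so only the intervals with $j-1\le x$ contribute.
By induction, $I_j$ contributes at most $Q_{k-1}(x-j+1)$, where the term $1$ of
the statement accounts for $b_j$. As $Q_{k-1}$ is increasing, the count is at
most
\[
\int_0^{x+1}Q_{k-1}(y)\,dy
=Q_k(x)-\frac{(\kappa r+k-1)^k}{\kappa\,k!}\le Q_k(x)-1.\qedhere
\]
\end{proof}

The next bound holds for every $L$ and every number of groups.

\begin{proposition}\label{prop:lower}
Let $r\ge2$, and consider a $g$-split schedule with memory $M$ on a chain with
$q$ sections. Let $p_i$ be the fraction of the pairs (group, stage of section
$i$) with at most $r$ evaluations. With $M'=M+(q+2r)W$,
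\[
\sum_in_iv_i\,p_i^{\,r}\le K_r\frac{M'^{\,r}}{r!},
\qquad\text{and, if $g=1$,}\qquad
\sum_in_iv_i\,p_i\le\frac{M'^{\,r}}{r!}.
\]
\end{proposition}

\begin{proof}
Put $k=r-1$ and fix a group. For each section, let $D$ be the set of its stages
that the group evaluates at most $r$ times. Apply Lemma~\ref{lem:cut} to these
$r$-light stages of $[1,L]$, and intersect the intervals with the section. Only
the last interval can be shortened. We call the resulting intervals
\emph{blocks}; they are pairwise disjoint. For a block $I$ of section $i$, put
$w(I)=w_i$ and $n(I)=|D\cap I|$. Let
\[
H(t)=\sum_{I:\ \min I\le t}w(I).
\]
Among the blocks counted in $H(t)$, all but the last of each section are
unshortened and lie to the left of $t$. Each of those contains the index of an
item held at $B^t$. Hence $m(t)+qW\ge H(t)$, and $m(t)+qW\ge H(t)+m_I(t)$ if $t$
lies in a block $I$.

Let $I$ be a block of section $i$, and $\kappa=\bar w_i/w_i$. Apply
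Lemma~\ref{lem:count} to $I$ without its last stage. It shows that at most
$Q_k(x)$ stages $t\in D\cap I$ satisfy $m_I(t)\le w_ix$. List $D\cap I$ as
$t_1,\dots,t_{n(I)}$ by nondecreasing $m_I$. Then $j\le Q_k(m_I(t_j)/w_i)$.
Since $w_i(\kappa r+k)\le2rW$, the quantity $m'(t)=m(t)+(q+2r)W$ satisfies
\begin{equation}\label{eq:block}
m'(t)\ge H(t)\ \text{ for all }t,\qquad
m'(t_j)\ge H(t_j)+\Bigl(\frac{k!\,v_i\,j}{w_i}\Bigr)^{1/k}.
\end{equation}
For each $t$, the mean of $m'(t)$ over the groups is at most $M'$.

Suppose first that $g=1$. Taking $j=n(I)$ gives
$v_in(I)\le w(I)\,(M'-H(\min I))^k/k!$. The sum of the right-hand sides over
all blocks is at most $\int_0^{M'}(M'-y)^k/k!\,dy=M'^{\,r}/r!$, as required.

For general $g$, a single group may exceed $M'$, so we take a weighted sum over
time. Put $y_t=v_ip_i^{\,r}$ for $t$ in section $i$, and
\[
Y_t=\sum_{s\ge t}y_s,\qquad \lambda_t=Y_t^{k/r}-Y_{t+1}^{k/r}\ge0 .
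\]
These weights are the same for all groups. Our goal is to bound $Y_1$, which we
may assume positive. Consider a block $I$ of section $i$, and let
$Z=Y_{\min I}$. The existence of $I$ implies $p_i>0$, and so $Z>0$. We have
$\sum_{t\ge\min I}\lambda_t=Z^{k/r}$. By concavity,
$\lambda_t\ge\frac kr\,v_ip_i^{\,r}Z^{-1/r}$ for $t\in I$. Finally,
$\sum_{j\le n}j^{1/k}\ge\frac kr\,n^{r/k}$. By~\eqref{eq:block}, the sum
$\sum_t\lambda_tm'(t)$ is therefore at least the sum over all blocks of
\[
\frac1r\Bigl[r\,w_iZ^{k/r}\Bigr]
+\frac kr\Bigl[\frac kr\,v_ip_i^{\,r}Z^{-1/r}
\Bigl(\frac{k!\,v_i}{w_i}\Bigr)^{1/k}n(I)^{r/k}\Bigr].
\]
Apply $\frac1rX+\frac krX'\ge X^{1/r}X'^{\,k/r}$ to the two brackets. The
powers of $Z$ and of $w_i$ cancel, and the expression is at least
\[
(r!/K_r)^{1/r}\,v_i\,p_i^{\,k}\,n(I).
\]
The sum of $n(I)$ over the blocks of section $i$ has mean $p_in_i$ over the
groups. Averaging over the groups thus yields
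\[
M'\,Y_1^{k/r}=M'\sum_t\lambda_t\ \ge\ (r!/K_r)^{1/r}\sum_in_iv_ip_i^{\,r}
=(r!/K_r)^{1/r}\,Y_1,
\]
that is, $Y_1\le K_rM'^{\,r}/r!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (a) follows from Propositions~\ref{prop:upper} and~\ref{prop:lower} with
all $p_i=1$.

For the upper bound in~\eqref{eq:split}, approximate an optimal $p$ by rational
vectors that satisfy the constraint strictly, and use
Proposition~\ref{prop:upper}. For~\eqref{eq:whole}, approximate in the same way,
and cut section $i$ into two sections with proportions $p_i$ and $1-p_i$. Give
them the values $1$ and $0$, and use the last assertion of that proposition.

For the lower bounds, take any schedule, with $p_i$ as in
Proposition~\ref{prop:lower}. Let $p_i'$ be the fraction of pairs with at most
$r-1$ evaluations. If $\alpha_i>0$, then $p_i'\to0$, uniformly over all
schedules and all $g$. For $r\ge3$, this follows from
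Proposition~\ref{prop:lower} with $r-1$ in place of $r$, since $M^{r-1}=o(L)$.
For $r=2$, a stage evaluated once has its tape in memory at $B^L$, so
$p_i'n_i\bar w_i\le M$. The mean number of recomputations in section $i$ is thus
at least
\[
r(1-p_i)+(r-1)(p_i-p_i')=r-p_i-o(1).
\]
By Proposition~\ref{prop:lower}, every limit point of the vectors $p$ satisfies
the constraint of~\eqref{eq:split}, and that of~\eqref{eq:whole} when $g=1$.
\end{proof}

\section{Arbitrary Heterogeneous Chains}
\label{sec.het}

\subsection{Considerations on the Memory Margin}

Corollary~\ref{cor:ratio} does not extend to all chains. Let $u_1=1$, and let
the other forward times be $0$. Give size $1$ to the items of index $0$ and
$1$, size $2$ to the other items, and size $0$ to gradients and overheads. Let
$M=6-1/g$.

The input $a^0$ must be kept until $B^1$. For $t\ge3$, a whole-batch schedule
holds at $B^t$ items of index $0$, $t-1$ and $t$, and nothing else fits. It
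must evaluate $F^1$ again before $B^{t-1}$, so $R_1(M)\ge L-2$. In a $g$-split
schedule, $g-1$ groups can keep $\bar a^1$ and restart from it at every step,
while the last group restarts from $a^0$. Hence $R_g(M)\le L/g$, and the ratio
is unbounded. A general comparison must therefore grant some extra memory.

\subsection{Guarantee for the Optimal Persistent Schedule}

\begin{theorem}\label{th:general}
For every chain, every $M$ and every $\eps\in(0,1)$,
\[
\Rp\Bigl(\frac{1+\eps}{1-\eps}\,M+\Bigl(6+\frac1\eps\Bigr)W\Bigr)
\ \le\ 2U+\frac2\eps\,R_*(M).
\]
\end{theorem}

With this memory and $\eps\le2/3$, the total time of the schedule
of~\cite{rotor} is thus at most $2/\eps$ times that of any split schedule with
memory $M$. The factor does not depend on the depth, the batch size or the
heterogeneity of the chain.

\begin{proof}
Fix a $g$-split schedule with memory $M$ and recomputation time $R$. For
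$\ell\le b\le t$, let $\nu(\ell;b,t)$ be the mean, over the groups, of the
number of indices in $[b,t)$ that renew $\ell$. By Lemma~\ref{lem:lineage}(i),
it is nondecreasing in $\ell$, and $\sum_\ell u_\ell\,\nu(\ell;\ell,L)\le R$.
Let $\hat\omega(\ell)$ be $\omega_\ell$ rounded up to the nearest number of the
form $W(1+\eps)^{-i}$, with $i\ge0$ an integer.

We define a procedure $\Rev(s,t)$ that starts from a stored $a^s$ and
\emph{delivers} $a^t,\dots,a^s$ in this order. When $a^\tau$ is delivered, we
compute $\bar a^{\tau+1}$, run $B^{\tau+1}$ and release both items. The
schedule is $\Rev(0,L-1)$.

Within a call with right end $t$, for $x<t$, let $b(x)$ be the smallest
$b\in(x,t]$ with $\nu(x+1;b,t)<\eps$. It exists because $b=t$ qualifies. It has
two properties.
\begin{itemize}
\item[(A)] For $b(x)\le\tau\le t$, at least a fraction $1-\eps$ of the groups
hold an item with index in $(x,b(x)]$ at $B^\tau$. This follows from
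Lemma~\ref{lem:lineage}(ii).
\item[(B)] For $x<\ell<j\le b(x)$, we have
$\nu(\ell;j-1,t)\ge\nu(x+1;j-1,t)\ge\eps$, by minimality of $b(x)$.
\end{itemize}

\begin{algorithm}[ht]
\caption{$\Rev(s,t)$: a persistent schedule derived from a split schedule.}
\label{alg:rev}
\begin{algorithmic}[1]
\If{$s=t$} deliver $a^s$ and \Return \EndIf
\State $s_0\gets s$; as long as $s_i<t$, let $s_{i+1}$ be the rightmost
minimizer of $\hat\omega$ on $(s_i,b(s_i)]$
\State $h\gets$ the first $i\ge1$ with $s_i=t$ or
$\hat\omega(s_{i+1})\le\hat\omega(s_i)$
\If{$s_h=t$}
  \State $d\gets t+1$
\Else
  \State $d\gets$ the first index after $s_h$ with
  $\hat\omega(d)\le\hat\omega(s_h)$
  \State sweep from $a^s$ to $a^d$ and store $a^d$ \Comment{first kind}
  \State $\Rev(d,t)$
\EndIf
\State sweep from $a^s$ to $a^{s_h}$ and store $a^{s_1},\dots,a^{s_h}$
\Comment{second kind}
\State $\Rev(s_h,d-1)$, $\Rev(s_{h-1},s_h-1)$, \dots, $\Rev(s_0,s_1-1)$
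\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rev} gives the procedure. Its sweeps are applications of
(P2) and its deliveries are applications of (P1), so the schedule is
persistent. When $d\le t$, the choice of $s_h$ as a rightmost minimizer and the
choice of $h$ give
\begin{equation}\label{eq:d}
b(s_{h-1})<d\le s_{h+1}\le b(s_h).
\end{equation}

We first bound the time. We claim that the sweeps of $\Rev(s,t)$, including
those of its recursive calls, evaluate each $\ell\in(s,t]$ at most
$2+\frac2\eps\nu(\ell;\ell,t)$ times. We use induction on $t-s$. A stage
$\ell>d$ is swept only in $\Rev(d,t)$. A stage among $s_1,\dots,s_h,d$ is swept
at most twice. Any other stage satisfies $s_i<\ell<j$, where either $i<h$ and
$j=s_{i+1}$, or $i=h$ and $j=d\le t$. In both cases $j\le b(s_i)$. Such a stage
is swept at most twice by the call itself, and otherwise only in
$\Rev(s_i,j-1)$. By (B), its count is at most
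\[
2+2+\tfrac2\eps\,\nu(\ell;\ell,j-1)\ \le\ 2+\tfrac2\eps\,\nu(\ell;\ell,t).
\]
This proves the claim. Each stage is evaluated once more, to obtain its tape.
The recomputation time is therefore at most $2U+2R/\eps$.

Next, consider the checkpoints of the second kind. For $1\le i\le h$, every
index in $(s_i,d)$ has a rounded size larger than $\hat\omega(s_i)$. Indeed,
$\hat\omega(s_1)<\dots<\hat\omega(s_h)$, each $s_{j+1}$ minimizes $\hat\omega$
on $(s_j,s_{j+1}]$, and the indices of $(s_h,d)$ exceed $s_h$ in rounded size.
Every checkpoint stored while $a^{s_i}$ is held has its index in $(s_i,d)$. So
checkpoints of the second kind that are held together have distinct rounded
sizes. Their total is at most $\sum_{i\ge0}W(1+\eps)^{-i}=(1+1/\eps)W$.

Finally, associate with a checkpoint $a^d$ of the first kind the interval
$(s_{h-1},b(s_{h-1})]$. Every item with index in it has size at least
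$\hat\omega(s_h)/(1+\eps)\ge\omega_d/(1+\eps)$. By~\eqref{eq:d} the interval
lies in $(s,d)$, whereas calls made while $a^d$ is held have left end at least
$d$. Checkpoints of the first kind that are held together thus have disjoint
intervals. At any moment, let $a^\tau$ be the activation whose delivery is in
progress or comes next. Each of these checkpoints satisfies $d\le\tau\le t$,
where $t$ is the right end of the call that created it. So (A) applies to all
their intervals at the same operation $B^\tau$. If $S$ is their total size, we
obtain $(1-\eps)S/(1+\eps)\le M$.

The input, the gradients and the current operation take at most $5W$ more.
This gives the stated memory, and it remains to take the infimum over $g$.
\end{proof}

\section{Conclusion}

The optimality of checkpointing algorithms for chains rests on giving one
schedule to the whole batch, and batch normalization does not require this. On
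long chains with a fixed number of homogeneous sections, we have found the exact
value of lifting the restriction: a factor $(r/(r-1))^{r-1}$ in depth for a
fixed number $r\ge2$ of evaluations, and up to one third of the recomputation
time at the corresponding memory. On arbitrary chains, the dynamic program
of~\cite{rotor} stays within a constant factor of all split schedules, given
the margin of Theorem~\ref{th:general}.

Three questions remain. We have not determined the optimum for a prescribed
number of groups. We do not know whether the factor $2/\eps$ in
Theorem~\ref{th:general} can be replaced by an absolute constant. Lastly, small
batches use a GPU less efficiently, as observed in~\cite{rotor}, so the gain in
throughput has to be measured on an implementation.

\begin{thebibliography}{99}\small

\bibitem{keap} D.~Ahmed and E.~Oyallon. Know what you need: efficient
activation checkpointing. arXiv:2611.09614, 2026.

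\bibitem{anily} S.~Anily. Multi-item replenishment and storage problem (MIRSP):
heuristics and bounds. \emph{Operations Research} 39(2), 1991.

\bibitem{rotor} O.~Beaumont, L.~Eyraud-Dubois, J.~Herrmann, A.~Joly and
A.~Shilova. Optimal checkpointing for heterogeneous chains: how to train deep
neural networks with limited memory. Inria RR-9302, arXiv:1911.13214, 2019.

\bibitem{toms} O.~Beaumont, L.~Eyraud-Dubois, J.~Herrmann, A.~Joly and
A.~Shilova. Optimal re-materialization strategies for heterogeneous chains: how
to train deep neural networks with limited memory. \emph{ACM Trans.\ Math.\
Software} 50(2), 2024.

\bibitem{join} O.~Beaumont, J.~Herrmann, G.~Pallez and A.~Shilova. Optimal
memory-aware backpropagation of deep join networks. \emph{Phil.\ Trans.\ R.\
Soc.\ A} 378, 2020.

\bibitem{chen} T.~Chen, B.~Xu, C.~Zhang and C.~Guestrin. Training deep nets
with sublinear memory cost. arXiv:1604.06174, 2016.

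\bibitem{cdp} L.~Fournier and E.~Oyallon. Cyclic data parallelism for efficient
parallelism of deep neural networks. arXiv:2403.08837, 2024.

\bibitem{gqs} G.~Gallego, M.~Queyranne and D.~Simchi-Levi. Single resource
multi-item inventory systems. \emph{Operations Research} 44(4), 1996.

\bibitem{griewank} A.~Griewank. Achieving logarithmic growth of temporal and
spatial complexity in reverse automatic differentiation. \emph{Optimization
Methods and Software} 1, 1992.

\bibitem{revolve} A.~Griewank and A.~Walther. Algorithm 799: Revolve.
\emph{ACM Trans.\ Math.\ Software} 26(1), 2000.

\bibitem{gruslys} A.~Gruslys, R.~Munos, I.~Danihelka, M.~Lanctot and A.~Graves.
Memory-efficient backpropagation through time. \emph{NIPS}, 2016.

\bibitem{hlp} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, 1934.

\bibitem{bn} S.~Ioffe and C.~Szegedy. Batch normalization: accelerating deep
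network training by reducing internal covariate shift. \emph{ICML}, 2015.

\bibitem{checkmate} P.~Jain et al. Checkmate: breaking the memory wall with
optimal tensor rematerialization. \emph{MLSys}, 2020.

\bibitem{linvitter} J.-H. Lin and J.~S. Vitter. $\epsilon$-approximations with
minimum packing constraint violation. \emph{STOC}, 1992.

\bibitem{abn} S.~Rota Bul\`o, L.~Porzi and P.~Kontschieder. In-place activated
BatchNorm for memory-optimized training of DNNs. \emph{CVPR}, 2018.

\bibitem{sohoni} N.~S. Sohoni, C.~R. Aberger, M.~Leszczynski, J.~Zhang and
C.~R\'e. Low-memory neural network training: a technical report.
arXiv:1904.10631, 2019.

\bibitem{memo} P.~Zhao et al. \textsc{Memo}: fine-grained tensor management for
ultra-long context LLM training. \emph{Proc.\ ACM Manag.\ Data} 3(1), 2025.

\bibitem{rockmate} X.~Zhao, T.~Le Hellard, L.~Eyraud-Dubois, J.~Gusak and
O.~Beaumont. Rockmate: an efficient, fast, automatic and generic tool for
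re-materialization in PyTorch. \emph{ICML}, 2023.

\end{thebibliography}

\end{document}
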